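# Matrix-by-matrix lower bounds for randomized low-rank approximation, matched by log-concave random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the error of the randomized SVD, without power iterations, on each individual input matrix $\mathbf A$. Let $e_r$ be the $r$th elementary symmetric polynomial of the squared singular values of $\mathbf A$, and let $\nu_\ell=(\ell+1)e_{\ell+1}/e_\ell$. This number can be as large as $\ell+1$ times the best rank-$\ell$ squared Frobenius error. We consider $n\times\ell$ random matrices with (1) independent standardized entries with bounded fourth moments, or (2) independent isotropic columns that satisfy a thin-shell condition. For both classes, the expected squared Frobenius error is at least a constant times $\nu_\ell$, whatever the singular vectors of $\mathbf A$. For Gaussian and Rademacher entries the constant is $1/3$. For (3) independent isotropic log-concave columns, we prove the matching upper bound $C\nu_{\ell-2}$. The constants in both directions tend to one if the index of $\nu$ is shifted by a growing number of columns. Consequently, no distribution in these classes improves on the Gaussian by more than a constant factor and two columns, on any input. Moreover, log-concave columns need only $k+2$ samples for target rank $k$. An example shows that the dependence of the lower bound on the fourth moment is sharp up to a constant.

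## 1. Introduction

The randomized SVD approximates a matrix $\mathbf A$ by projecting it onto the range of $\mathbf{A\Omega}$, where $\mathbf\Omega\in\mathbb R^{n\times\ell}$ is random. For standard Gaussian $\mathbf\Omega$ and $\ell=k+p$ with $p\ge2$, the expected squared Frobenius error is at most $1+k/(p-1)$ times that of the best rank-$k$ approximation [12].

Saibaba and Międlar [15] asked what makes a distribution suitable for this purpose. They gave sufficient sample sizes for four classes of random matrices, among them $\mathcal O((k+\log n)\log k)$ for log-concave columns, and conjectured that $\mathcal O(k)$ is enough in that case. Their experiments show something their bounds do not explain: many different distributions produce almost the same error curve.

We ask how far such bounds can be improved. A worst-case example leaves open that some distribution does much better than the Gaussian on a particular matrix, for instance by exploiting its singular vectors. We rule this out for a large family of distributions. The limiting quantity is the error $\nu_\ell$ of volume sampling, which depends only on the singular values. We also show that log-concave columns attain it.

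**Contributions and Outline.**

1. We write the error as $\nu_\ell$ times a product of ratios of quadratic forms, one for each column of $\mathbf\Omega$ (Section 3.1).
2. We prove lower bounds for every input matrix, for independent entries with bounded fourth moments (Theorem 3.3) and for independent thin-shell columns (Theorem 3.5). They need no assumption on gaps, stable rank or coherence.
3. For independent isotropic log-concave columns we prove matching upper bounds in the Frobenius norm, and two-sided bounds in the spectral norm (Theorem 3.7). The minimal number of samples for a bound in expectation is $k+2$ (Corollary 3.8).
4. We evaluate the bounds on two spectra and show that the fourth moment must enter the lower bound (Section 5).

The statements are collected in Section 3 and proved in Section 4.

**Previous work.** Witten and Candès [17] constructed matrices on which the Gaussian bounds are nearly attained. Epperly and Webber [9] proved that rotation-invariant random matrices are minimax optimal. Their lower bound covers all distributions, but the hard input is selected after the distribution. Yang [18] compares general sketches with the Gaussian under a random rotation of the input. In our lower bounds the input is arbitrary and fixed, and the distribution may be chosen with knowledge of it.

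The closest result for a fixed input is due to Dereziński, Liang, Liao and Mahoney [6]. They determine the expected error for i.i.d. sub-Gaussian entries when the stable rank of $\mathbf A$ exceeds $\ell$ by a constant factor. This excludes the rapidly decaying spectra for which low-rank approximation is most useful. Asymptotic formulas for Gaussian matrices appear in [2].

For log-concave columns, $\ell=Ck$ samples with a large constant $C$ follow from the covariance estimates of [1], combined with the analysis in [15] or [4]. Smallest singular values of log-concave matrices are studied further in [10]. We know of no earlier approximation bound for general log-concave columns with constant oversampling.

The formula for $\nu_\ell$ comes from volume sampling [8, 11]. Deshpande and Rademacher [7] follow characteristic polynomials of successive residuals in order to select columns. We use the same device for columns drawn without regard to $\mathbf A$. Two auxiliary steps adapt the trace recursion of [5] and the barrier method of [3, 16].

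**Random matrices not covered.** We do not treat subsampled trigonometric transforms, CountSketch, or sub-Gaussian columns without a thin-shell bound. The upper bounds are proved only for log-concave columns. All results concern the algorithm without subspace iteration.

## 2. Background

The letters $c,C,c_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. For a random variable $Z$ we write $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$.

### 2.1. Log-concave distributions

A random vector $\boldsymbol\omega\in\mathbb R^n$ is *isotropic* if it has mean zero and identity covariance. It is *log-concave* if it has a density $e^{-V}$ with $V$ convex. The Gaussian distribution and the uniform distribution on a convex body are examples.

The projection of an isotropic log-concave vector onto a subspace is again isotropic and log-concave. We use three further facts about such vectors.

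- **(L1)** $\mathbb E\langle\mathbf u,\boldsymbol\omega\rangle^8\le C$ for unit vectors $\mathbf u$ [14, Section 5]. By the triangle inequality, $\|\boldsymbol\omega^\top\mathbf M\boldsymbol\omega\|_{L_4}\le C\operatorname{tr}\mathbf M$ for positive semidefinite (PSD) $\mathbf M$.
- **(L2)** The projection of $\boldsymbol\omega$ onto a subspace of dimension at most $9$ has density at most $C$ [14, Section 5].
- **(L3)** $\operatorname{Var}\|\mathbf P\boldsymbol\omega\|_2^2\le C\operatorname{rank}\mathbf P$ for every orthogonal projector $\mathbf P$. This is the thin-shell theorem of Klartag and Lehec [13], applied to the projection.

### 2.2. Randomized SVD

Let $\mathbf A$ be a real matrix with $n$ columns and let $\mathbf\Omega=[\boldsymbol\omega_1,\dots,\boldsymbol\omega_\ell]$. Let $\mathbf Q$ be an orthonormal basis for the range of $\mathbf{A\Omega}$. It has fewer than $\ell$ columns if this product is rank deficient. We study
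$$\mathcal E_\ell=\|\mathbf A-\mathbf{QQ}^\top\mathbf A\|_F^2,\qquad \mathcal S_\ell=\|\mathbf A-\mathbf{QQ}^\top\mathbf A\|_2^2 .$$

Split the SVD of $\mathbf A$ at index $k$, and put $\mathbf\Omega_1=\mathbf V_k^\top\mathbf\Omega$ and $\mathbf\Omega_2=\mathbf V_\perp^\top\mathbf\Omega$. If $\mathbf\Omega_1$ has full row rank, then [12, Theorem 9.1]
$$\mathcal E_\ell\le\|\mathbf\Sigma_\perp\|_F^2+\|\mathbf\Sigma_\perp\mathbf\Omega_2\mathbf\Omega_1^\dagger\|_F^2. \tag{2.1}$$
For non-Gaussian columns, $\mathbf\Omega_1$ and $\mathbf\Omega_2$ are generally dependent. We will use (2.1) only with $k\le2$.

### 2.3. Setup for the analysis

For a PSD matrix $\mathbf R$ and a vector $\boldsymbol\omega$, define
$$\mathbf R/\boldsymbol\omega=\mathbf R-\frac{\mathbf R\boldsymbol\omega\boldsymbol\omega^\top\mathbf R}{\boldsymbol\omega^\top\mathbf R\boldsymbol\omega},$$
with $\mathbf R/\boldsymbol\omega=\mathbf R$ if the denominator vanishes. We have $\mathbf 0\preceq\mathbf R/\boldsymbol\omega\preceq\mathbf R$, and the rank drops by exactly one when the denominator is positive.

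Set $\mathbf R_0=\mathbf A^\top\mathbf A$ and $\mathbf R_j=\mathbf R_{j-1}/\boldsymbol\omega_j$. Gram–Schmidt orthogonalization of $\mathbf A\boldsymbol\omega_1,\dots,\mathbf A\boldsymbol\omega_\ell$ shows that $\mathbf R_\ell=\mathbf A^\top(\mathbf I-\mathbf{QQ}^\top)\mathbf A$. Hence
$$\mathcal E_\ell=\operatorname{tr}\mathbf R_\ell,\qquad\mathcal S_\ell=\|\mathbf R_\ell\|_2 .$$
Conditionally on the first $j$ columns, the remaining columns run the same algorithm on the input $\mathbf R_j^{1/2}$. We call this *restarting* after $j$ columns.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf R$, and let $e_r(\mathbf R)$ be their $r$th elementary symmetric polynomial. Define
$$\tau_k(\mathbf R)=\sum_{i>k}\lambda_i,\qquad \nu_r(\mathbf R)=(r+1)\frac{e_{r+1}(\mathbf R)}{e_r(\mathbf R)}\quad(0\le r<\operatorname{rank}\mathbf R),$$
and put $\nu_r(\mathbf R)=0$ for $r\ge\operatorname{rank}\mathbf R$. When the argument is omitted it is $\mathbf A^\top\mathbf A$. Thus $\tau_k=\|\mathbf\Sigma_\perp\|_F^2$ is the best rank-$k$ error.

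**Lemma 2.1** (see [8, 11]). *For every PSD matrix $\mathbf R$, we have $\operatorname{tr}\mathbf R=\nu_0(\mathbf R)\ge\nu_1(\mathbf R)\ge\cdots$, and*
$$\tau_r(\mathbf R)\le\nu_r(\mathbf R)\le\frac{r+1}{r+1-k}\,\tau_k(\mathbf R),\qquad 0\le k\le r .$$

*Proof.* See Section 4.1. ∎

## 3. Main results

### 3.1. Connection to volume sampling

Suppose $\ell$ columns of $\mathbf A$ are selected with probability proportional to the squared volume they span. The expected squared Frobenius error of projecting onto them is exactly $\nu_\ell$ [8]. The next lemma explains why the same number governs the randomized SVD.

**Lemma 3.1.** *Let $\mathbf R$ be PSD and let $1\le r<\operatorname{rank}\mathbf R$. There are PSD matrices $\mathbf\Pi$ and $\mathbf\Delta$, depending only on $\mathbf R$ and $r$, with the following properties.*

1. *$\mathbf\Pi$ is a convex combination of orthogonal projectors of rank $r$. Moreover, $\operatorname{tr}\mathbf\Delta=1$ and $\mathbf\Pi+\mathbf\Delta\preceq\mathbf I$.*
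2. *Put $a=\boldsymbol\omega^\top\mathbf\Delta\boldsymbol\omega$ and $b=\boldsymbol\omega^\top\mathbf\Pi\boldsymbol\omega$. If $\boldsymbol\omega^\top\mathbf R\boldsymbol\omega=0$, then $a=b=0$. Otherwise $b>0$ and*
$$\nu_{r-1}(\mathbf R/\boldsymbol\omega)=\nu_r(\mathbf R)\,\frac{1+a/b}{1+1/r}. \tag{3.1}$$

*Proof.* See Section 4.1. ∎

Applying (3.1) with $r=\ell,\ell-1,\dots,1$ leads from $\nu_\ell(\mathbf R_0)$ to $\nu_0(\mathbf R_\ell)=\mathcal E_\ell$. For an isotropic column, $\mathbb Ea=1$ and $\mathbb Eb=r$. If $b$ concentrates, the factor in (3.1) has mean close to one. We show that these deviations are summable in $r$, so the product of all $\ell$ factors stays under control.

### 3.2. Independent entries

**Definition 3.2** (Independent entries). The random matrix $\mathbf\Omega$ has the following properties.

1. Independence: its entries are independent.
2. Normalization: each entry has mean zero and variance one.
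3. Moments: each entry has fourth moment at most $\mu$. We set $\kappa=\max\{2,\mu-1\}$.

This includes the sub-Gaussian and $\alpha$-sub-exponential entries of [15]. Gaussian, Rademacher and uniform entries have $\kappa=2$.

**Theorem 3.3** (Lower bound, independent entries). *Let $\mathbf\Omega$ satisfy Definition 3.2. For every $\mathbf A$ and all integers $\ell\ge1$, $m\ge0$ with $\ell+m<\operatorname{rank}\mathbf A$,*
$$\mathbb E\left[\frac{\nu_{\ell+m}}{\mathcal E_\ell}\right]\le1+\frac{\kappa}{m+1}.$$
*In particular, for every $\delta>0$,*
$$\mathbb E\,\mathcal E_\ell\ge\frac{m+1}{m+1+\kappa}\,\nu_{\ell+m},\qquad \mathbb P\Big\{\mathcal E_\ell\le\frac{\delta\,\nu_\ell}{1+\kappa}\Big\}\le\delta .$$

*Proof.* See Section 4.2. ∎

The probability bound shows that the error is of order at least $\nu_\ell$ on most runs, and not only on rare ones that dominate the mean.

### 3.3. Independent thin-shell columns

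**Definition 3.4** (Independent thin-shell columns). The random matrix $\mathbf\Omega$ has the following properties.

1. Independence: its columns are independent.
2. Normalization: each column is isotropic.
3. Thin shell: $\operatorname{Var}\|\mathbf P\boldsymbol\omega_j\|_2^2\le\kappa\operatorname{rank}\mathbf P$ for every $j$ and every orthogonal projector $\mathbf P$.

Columns uniform on the sphere of radius $\sqrt n$ satisfy this with $\kappa=2$. By (L3), isotropic log-concave columns satisfy it with an absolute constant.

**Theorem 3.5** (Lower bound, thin-shell columns). *Let $\mathbf\Omega$ satisfy Definition 3.4. For every $\mathbf A$ and all integers $\ell\ge1$, $m\ge0$ with $\ell+m<\operatorname{rank}\mathbf A$,*
$$\mathbb E\left[\frac{\nu_{\ell+m}}{\mathcal E_\ell}\right]\le e^{3\kappa/\sqrt{m+1}},\qquad\text{and hence}\qquad \mathbb E\,\mathcal E_\ell\ge e^{-3\kappa/\sqrt{m+1}}\,\nu_{\ell+m}.$$

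*Proof.* See Section 4.2. ∎

The proofs of Theorems 3.3 and 3.5 use only the conditional distribution of each column given the earlier ones. The bounds therefore persist if that distribution is chosen adaptively within the class.

### 3.4. Independent log-concave columns

**Definition 3.6** (Independent log-concave columns). The columns of $\mathbf\Omega$ are independent, isotropic and log-concave.

**Theorem 3.7** (Matching bounds, log-concave columns). *Let $\mathbf\Omega$ satisfy Definition 3.6. For every $\mathbf A$ and all integers $2\le m\le\ell$,*
$$(1-Cm^{-1/2})\,\nu_{\ell+m}\le\mathbb E\,\mathcal E_\ell\le(1+Cm^{-1/3})\,\nu_{\ell-m}. \tag{3.2}$$
*Also, for $\ell\ge2$,*
$$c\,\nu_\ell\le\mathbb E\,\mathcal E_\ell\le C\,\nu_{\ell-2}. \tag{3.3}$$
*In the spectral norm,*
$$\frac{c\,\nu_\ell-C\,\nu_{\ell+m}}{m}\le\mathbb E\,\mathcal S_\ell\le\frac{C\,\nu_{\ell-m}}{m}, \tag{3.4}$$
*where the lower bound holds for all $m\ge2$ and the upper bound for $2\le m\le\ell$.*

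*Proof.* See Sections 4.3 and 4.4. ∎

Combining this with Lemma 2.1 gives the limit of the improvement conjectured in [15].

**Corollary 3.8** (Minimal number of samples). *Let $\mathbf\Omega$ satisfy Definition 3.6, and let $\ell=k+p$ with $k\ge1$ and $p\ge2$. For every $\mathbf A$,*
$$\mathbb E\,\mathcal E_\ell\le\min\Big\{1+\frac{Ck}{p-1},\ \big(1+Cp^{-1/4}\big)\Big(1+\frac k{p-1}\Big)\Big\}\,\tau_k,\qquad \mathbb E\,\mathcal S_\ell\le\frac{C(k+p)}{p^2}\,\tau_k .$$
*If instead $p=1$ and $n\ge2k+1$, then $\sup_{\mathbf A}\mathbb E\,\mathcal E_\ell/\tau_k=\infty$ for every such $\mathbf\Omega$.*

*Proof.* See Section 4.5. ∎

Thus every isotropic log-concave distribution obeys the Gaussian bound up to an absolute constant, at every admissible oversampling. That constant tends to one as $p$ grows.

### 3.5. Summary and applications of the results

Since Gaussian columns are log-concave, the theorems compare distributions directly.

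**Corollary 3.9.** *Let $\mathbf\Omega$ satisfy Definition 3.2 or 3.4, and let $\mathcal E^{\rm G}$ denote the error for a standard Gaussian matrix. For every $\mathbf A$, $\ell\ge1$ and $m\ge2$,*
$$\mathbb E\,\mathcal E_\ell\ge c_\kappa\,\mathbb E\,\mathcal E^{\rm G}_{\ell+2},\qquad \mathbb E\,\mathcal E_\ell\ge(1-C_\kappa m^{-1/3})\,\mathbb E\,\mathcal E^{\rm G}_{\ell+2m},$$
*where $c_\kappa,C_\kappa>0$ depend only on $\kappa$. For log-concave columns the constants are absolute, and both inequalities also hold with the two distributions exchanged.*

*Proof.* See Section 4.5. ∎

| Random matrix | Lower bound on $\mathbb E\,\mathcal E_\ell$ | Upper bound proved here |
|---|---|---|
| Gaussian | $\nu_\ell/3$ | $C\nu_{\ell-2}$ |
| Rademacher | $\nu_\ell/3$ | none |
| Independent entries | $\nu_\ell/(1+\kappa)$ | none |
| Thin-shell columns | $e^{-3\kappa}\nu_\ell$ | none |
| Log-concave columns | $c\,\nu_\ell$ | $C\nu_{\ell-2}$ |

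The results also apply to the Nyström approximation of a PSD matrix $\mathbf K$. For $\mathbf A=\mathbf K^{1/2}$, the matrix $\mathbf R_\ell$ is the Nyström residual. Then $\mathcal E_\ell$ and $\mathcal S_\ell$ are its trace norm and spectral norm.

## 4. Proofs

### 4.1. Auxiliary results

*Proof of Lemma 2.1.* We may assume $r<\operatorname{rank}\mathbf R$. Newton's inequalities give $(r+1)e_{r-1}e_{r+1}\le re_r^2$, which is the monotonicity. Write $\lambda_S=\prod_{i\in S}\lambda_i$. Then
$$(r+1)e_{r+1}=\sum_{|S|=r}\lambda_S\sum_{i\notin S}\lambda_i\ge e_r\,\tau_r(\mathbf R).$$
Every set of $r+1$ indices contains at least $r+1-k$ indices larger than $k$. Hence $(r+1-k)e_{r+1}\le e_r\,\tau_k(\mathbf R)$. ∎

*Proof of Lemma 3.1.* Write $\mathbf R=\sum_i\lambda_i\mathbf u_i\mathbf u_i^\top$ with orthonormal $\mathbf u_i$. Let $e_j^{(i)}$ be the $j$th elementary symmetric polynomial of the eigenvalues other than $\lambda_i$. For $j\in\{r,r+1\}$, define
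$$\pi_i(j)=\frac{\lambda_ie^{(i)}_{j-1}}{e_j(\mathbf R)},\qquad\mathbf\Pi_j=\sum_i\pi_i(j)\,\mathbf u_i\mathbf u_i^\top .$$
Take $\mathbf\Pi=\mathbf\Pi_r$ and $\mathbf\Delta=\mathbf\Pi_{r+1}-\mathbf\Pi_r$.

**Step 1. Properties of $\mathbf\Pi$ and $\mathbf\Delta$.** We have
$$\mathbf\Pi_j=\sum_{|S|=j}\frac{\lambda_S}{e_j(\mathbf R)}\sum_{i\in S}\mathbf u_i\mathbf u_i^\top .$$
So $\mathbf\Pi_j$ is a convex combination of projectors of rank $j$. In particular, $\mathbf\Pi_{r+1}\preceq\mathbf I$ and $\operatorname{tr}\mathbf\Delta=1$.

Using $e_j(\mathbf R)=e_j^{(i)}+\lambda_ie_{j-1}^{(i)}$ and Newton's inequalities,
$$\pi_i(r+1)-\pi_i(r)=\lambda_i\,\frac{(e_r^{(i)})^2-e^{(i)}_{r-1}e^{(i)}_{r+1}}{e_r(\mathbf R)\,e_{r+1}(\mathbf R)}\ge0 .$$
Thus $\mathbf\Delta$ is PSD. Since $\operatorname{rank}\mathbf R>r$, we have $\pi_i(j)>0$ exactly when $\lambda_i>0$. This proves the claims about when $a$ and $b$ vanish.

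**Step 2. The identity.** Suppose $\boldsymbol\omega^\top\mathbf R\boldsymbol\omega>0$ and let $t\ge0$. The matrix determinant lemma and the identity $\mathbf R-t\mathbf R(\mathbf I+t\mathbf R)^{-1}\mathbf R=\mathbf R(\mathbf I+t\mathbf R)^{-1}$ give
$$\begin{aligned}(\boldsymbol\omega^\top\mathbf R\boldsymbol\omega)\det\big(\mathbf I+t(\mathbf R/\boldsymbol\omega)\big)&=\det(\mathbf I+t\mathbf R)\;\boldsymbol\omega^\top\mathbf R(\mathbf I+t\mathbf R)^{-1}\boldsymbol\omega\\&=\sum_i\langle\mathbf u_i,\boldsymbol\omega\rangle^2\lambda_i\prod_{i'\ne i}(1+t\lambda_{i'}).\end{aligned}$$
Comparing the coefficients of $t^{j-1}$ yields
$$(\boldsymbol\omega^\top\mathbf R\boldsymbol\omega)\,e_{j-1}(\mathbf R/\boldsymbol\omega)=e_j(\mathbf R)\,\boldsymbol\omega^\top\mathbf\Pi_j\boldsymbol\omega .$$
Divide the case $j=r+1$ by the case $j=r$ and multiply by $r$. This gives (3.1). ∎

**Lemma 4.1.** *If $\boldsymbol\omega$ satisfies the thin-shell condition with parameter $\kappa$ and $\mathbf 0\preceq\mathbf M\preceq\mathbf I$, then $\operatorname{Var}(\boldsymbol\omega^\top\mathbf M\boldsymbol\omega)\le\kappa\operatorname{tr}\mathbf M$.*

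*Proof.* Write $\mathbf M=\int_0^1\mathbf P_u\,du$, where $\mathbf P_u$ is the spectral projector for the eigenvalues larger than $u$. By the Minkowski and Cauchy–Schwarz inequalities, the standard deviation is at most $\int_0^1\sqrt{\kappa\operatorname{rank}\mathbf P_u}\,du\le\sqrt{\kappa\operatorname{tr}\mathbf M}$. ∎

### 4.2. Lower bounds

*Proof of Theorems 3.3 and 3.5.*

**Step 1. One column.** Fix $\mathbf R$ and $1\le r<\operatorname{rank}\mathbf R$, and let $\boldsymbol\omega$ be a column of $\mathbf\Omega$. With the convention $0/0=0$,
$$\frac{\nu_r(\mathbf R)}{\nu_{r-1}(\mathbf R/\boldsymbol\omega)}\le\Big(1+\frac1r\Big)\Big(1-\frac a{a+b}\Big).$$
If $\boldsymbol\omega^\top\mathbf R\boldsymbol\omega>0$, this is (3.1). Otherwise $\mathbf R/\boldsymbol\omega=\mathbf R$, and the left side is at most one by Lemma 2.1.

Suppose $\operatorname{Cov}(a,a+b)\le\gamma_r$ with $\gamma_r\ge0$. By isotropy, $\mathbb Ea=1$ and $\mathbb E(a+b)=r+1$. The Cauchy–Schwarz inequality gives
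$$\mathbb E\frac a{a+b}\ge\frac{(\mathbb Ea)^2}{\mathbb E[a(a+b)]}\ge\frac1{r+1+\gamma_r}.$$
Therefore
$$\mathbb E\frac{\nu_r(\mathbf R)}{\nu_{r-1}(\mathbf R/\boldsymbol\omega)}\le\frac{(r+1)(r+\gamma_r)}{r(r+1+\gamma_r)}=1+\frac{\gamma_r}{r(r+1+\gamma_r)}=:\beta_r. \tag{4.1}$$

**Step 2. All columns.** Assume that $\gamma_r$ does not depend on $\mathbf R$. We have $\operatorname{rank}\mathbf R_j>\ell+m-j$ for $0\le j\le\ell$. So for $j=0,\dots,\ell-1$ we may apply (4.1) conditionally on the first $j$ columns, with $\mathbf R=\mathbf R_j$ and $r=\ell+m-j$. Since $\mathcal E_\ell=\nu_0(\mathbf R_\ell)\ge\nu_m(\mathbf R_\ell)$,
$$\mathbb E\frac{\nu_{\ell+m}}{\mathcal E_\ell}\le\mathbb E\frac{\nu_{\ell+m}(\mathbf R_0)}{\nu_m(\mathbf R_\ell)}\le\prod_{r=m+1}^{m+\ell}\beta_r .$$

**Step 3. Independent entries.** Put $\mathbf M=\mathbf\Pi+\mathbf\Delta$, and let $\mu_i$ be the fourth moment of the $i$th entry of $\boldsymbol\omega$. Expanding the two quadratic forms gives
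$$\operatorname{Cov}(a,a+b)=2\operatorname{tr}(\mathbf{\Delta M})+\sum_i(\mu_i-3)\Delta_{ii}M_{ii}\le2+(\mu-3)_+=\kappa .$$
Here we used $\mathbf 0\preceq\mathbf M\preceq\mathbf I$, $\mathbf\Delta\succeq\mathbf 0$ and $\operatorname{tr}\mathbf\Delta=1$. With $\gamma_r=\kappa$ the product telescopes:
$$\prod_{r=m+1}^{m+\ell}\beta_r=\frac{m+\ell+1}{m+1}\cdot\frac{m+1+\kappa}{m+\ell+1+\kappa}\le1+\frac\kappa{m+1}.$$

**Step 4. Thin-shell columns.** Lemma 4.1 gives $\operatorname{Var}a\le\kappa$ and $\operatorname{Var}(a+b)\le\kappa(r+1)$. We may thus take $\gamma_r=\kappa\sqrt{r+1}$. Then
$$\log\beta_r\le\frac{\kappa}{r\sqrt{r+1}}\le3\kappa\Big(\frac1{\sqrt r}-\frac1{\sqrt{r+1}}\Big),$$
and the product is at most $e^{3\kappa/\sqrt{m+1}}$.

The remaining statements follow from Jensen's and Markov's inequalities. ∎

### 4.3. Log-concave columns: Frobenius norm

*Proof of (3.2) and (3.3).* The lower bounds follow from Theorem 3.5 and (L3). They are trivial when the relevant $\nu$ is zero. For the upper bounds, note that the columns have densities. Each column therefore almost surely lowers the rank of a nonzero residual by one.

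**Step 1. Negative moments of $b$.** Let $(d,q)$ be $(3,4/3)$ or $(9,4)$, so that $2q<d$. By (L2), and because $\|\mathbf x\|_2^{-2q}$ is integrable near the origin of $\mathbb R^d$,
$$\big\|\,\|\mathbf P\boldsymbol\omega\|_2^{-2}\,\big\|_{L_q}\le C\qquad\text{if }\operatorname{rank}\mathbf P=d .$$
A projector $\mathbf P$ of rank $r\ge d$ dominates a sum of $N=\lfloor r/d\rfloor$ projectors $\mathbf P_i$ of rank $d$. The inequality between arithmetic and harmonic means gives $\|\mathbf P\boldsymbol\omega\|_2^{-2}\le N^{-2}\sum_i\|\mathbf P_i\boldsymbol\omega\|_2^{-2}$. Since $\mathbf\Pi$ is a convex combination of projectors of rank $r$, and $x\mapsto1/x$ is convex,
$$\|1/b\|_{L_{4/3}}\le C/r\quad(r\ge3),\qquad\|1/b\|_{L_4}\le C/r\quad(r\ge9).$$

**Step 2. Iterating the identity.** By (L1), $\|a\|_{L_4}\le C$. For $r\ge3$, Hölder's inequality gives $\mathbb E(a/b)\le C$. For $r\ge9$, write $a/b=a/r+a(r-b)/(rb)$. Lemma 4.1 and (L3) give $\|r-b\|_{L_2}\le C\sqrt r$, so
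$$\mathbb E\frac ab\le\frac1r+\frac1r\,\|a\|_{L_4}\|r-b\|_{L_2}\|1/b\|_{L_4}\le\frac1r+Cr^{-3/2}.$$
By (3.1), for all $r\ge3$,
$$\mathbb E\,\nu_{r-1}(\mathbf R/\boldsymbol\omega)\le(1+Cr^{-3/2})\,\nu_r(\mathbf R).$$
This also holds if $\operatorname{rank}\mathbf R\le r$, because both sides then vanish. Iterating over $r=j+h,\dots,h+1$ gives
$$\mathbb E\,\nu_h(\mathbf R_j)\le(1+Ch^{-1/2})\,\nu_{j+h},\qquad h\ge2,\ j\ge0. \tag{4.2}$$

**Step 3. Two extra columns.** We first show that
$$\mathbb E\,\mathcal E_{k+2}\le C\tau_k,\qquad k=1,2. \tag{4.3}$$
We may assume $\operatorname{rank}\mathbf A>k$. Let $\sigma_i$ and $\mathbf w_i$ be the singular values and right singular vectors of $\mathbf A$. By (2.1),
$$\mathcal E_{k+2}\le\tau_k+\sum_{i>k}\sigma_i^2\,\|\mathbf w_i^\top\mathbf\Omega\|_2^2\,\|\mathbf\Omega_1^\dagger\|_F^2 .$$
By (L1) and Hölder's inequality, it suffices to bound $\|\mathbf\Omega_1^\dagger\|_F^2$ in $L_{4/3}$. Observe that if $\xi_1,\xi_2,\xi_3$ are independent with densities at most $C$, then $(\xi_1^2+\xi_2^2+\xi_3^2)^{-1}$ is bounded in $L_{4/3}$ by an absolute constant. With (L2), this settles $k=1$.

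For $k=2$, let $\mathbf x_1,\dots,\mathbf x_4\in\mathbb R^2$ be the columns of $\mathbf\Omega_1$, and let $\mathbf n_i$ be a unit normal to $\mathbf x_i$. By the Cauchy–Binet formula, for every $i$,
$$\det(\mathbf\Omega_1\mathbf\Omega_1^\top)\ge\|\mathbf x_i\|_2^2\sum_{j\ne i}\langle\mathbf x_j,\mathbf n_i\rangle^2 .$$
Applying this to the longest column,
$$\|\mathbf\Omega_1^\dagger\|_F^2=\frac{\|\mathbf\Omega_1\|_F^2}{\det(\mathbf\Omega_1\mathbf\Omega_1^\top)}\le4\sum_{i=1}^4\Big(\sum_{j\ne i}\langle\mathbf x_j,\mathbf n_i\rangle^2\Big)^{-1}.$$
Conditionally on $\mathbf x_i$, the three inner products in the $i$th term are independent with bounded densities. This proves (4.3).

For $\ell\ge4$, restart after $\ell-4$ columns. By (4.3), Lemma 2.1 and (4.2),
$$\mathbb E\,\mathcal E_\ell\le C\,\mathbb E\,\tau_2(\mathbf R_{\ell-4})\le C\,\mathbb E\,\nu_2(\mathbf R_{\ell-4})\le C\nu_{\ell-2}.$$
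For $\ell=3$, use (4.3) and $\tau_1\le\nu_1$. For $\ell=2$, use $\mathcal E_2\le\nu_0$. This proves (3.3).

**Step 4. Large oversampling.** We claim that
$$\mathbb E\,\mathcal E_\ell\le(1+Ch/\ell)\,\tau_h,\qquad h\ge1,\ \ell\ge4h+4. \tag{4.4}$$
Put $\tau=\tau_h$ and $u_j=\mathbb E\operatorname{tr}\mathbf R_j$. By (3.3) and Lemma 2.1,
$$u_j\le C\nu_{2h}\le C_1\tau\qquad\text{for }j\ge2h+2 .$$
In particular, we may assume $\tau>0$. For fixed $\mathbf R\ne\mathbf 0$, the Cauchy–Schwarz inequality and (L1) give
$$\mathbb E\big[\operatorname{tr}\mathbf R-\operatorname{tr}(\mathbf R/\boldsymbol\omega)\big]=\mathbb E\frac{\boldsymbol\omega^\top\mathbf R^2\boldsymbol\omega}{\boldsymbol\omega^\top\mathbf R\boldsymbol\omega}\ge\frac{(\operatorname{tr}\mathbf R^2)^2}{\mathbb E[(\boldsymbol\omega^\top\mathbf R^2\boldsymbol\omega)(\boldsymbol\omega^\top\mathbf R\boldsymbol\omega)]}\ge c\,\frac{\operatorname{tr}\mathbf R^2}{\operatorname{tr}\mathbf R}.$$

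Since $\mathbf R_j\preceq\mathbf R_0$, we have $\tau_h(\mathbf R_j)\le\tau$. The $h$ largest eigenvalues of $\mathbf R_j$ thus sum to at least $\operatorname{tr}\mathbf R_j-\tau$, and $\operatorname{tr}\mathbf R_j^2\ge(\operatorname{tr}\mathbf R_j-\tau)_+^2/h$.

The function $x\mapsto(x-\tau)_+^2/x$, extended by zero at $x=0$, is convex. By Jensen's inequality, $y_j=u_j-\tau$ satisfies
$$y_{j+1}\le y_j-\frac{c\,(y_j)_+^2}{C_1h\tau},\qquad j\ge2h+2 .$$
As long as $y_{j+1}>0$, this implies $1/y_{j+1}\ge1/y_j+c/(C_1h\tau)$. There are at least $\ell/2$ steps between $2h+2$ and $\ell$, so (4.4) follows.

**Step 5. Combining the bounds.** Let $h=\lfloor m^{2/3}\rfloor$. If $m$ exceeds a suitable absolute constant, then $h\ge2$ and $m\ge4h+4$. Restart after $\ell-m$ columns. By (4.4), Lemma 2.1 and (4.2),
$$\mathbb E\,\mathcal E_\ell\le\Big(1+\frac{Ch}m\Big)\mathbb E\,\nu_h(\mathbf R_{\ell-m})\le\Big(1+\frac{Ch}m\Big)\Big(1+\frac C{\sqrt h}\Big)\nu_{\ell-m+h}\le(1+Cm^{-1/3})\,\nu_{\ell-m}.$$
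For the remaining bounded values of $m$, use (3.3) and $\nu_{\ell-2}\le\nu_{\ell-m}$. ∎

### 4.4. Log-concave columns: spectral norm

*Proof of (3.4).*

**Step 1. Lower bound.** By Lemma 2.1,
$$\operatorname{tr}\mathbf R_\ell\le m\|\mathbf R_\ell\|_2+\tau_m(\mathbf R_\ell)\le m\,\mathcal S_\ell+\nu_m(\mathbf R_\ell).$$
Take expectations and use (3.3) and (4.2).

**Step 2. A shifted residual.** For $z\ge0$ with $z\|\mathbf R\|_2<1$, define $\mathbf R^{[z]}=\mathbf R(\mathbf I-z\mathbf R)^{-1}$. We claim that
$$(\mathbf R/\boldsymbol\omega)^{[z]}=\mathbf R^{[z]}/\boldsymbol\omega. \tag{4.5}$$
By restricting to the range of $\mathbf R$ and projecting $\boldsymbol\omega$ onto it, we may assume that $\mathbf R$ is invertible and $\boldsymbol\omega\neq\mathbf 0$. Let $\mathbf B$ be an orthonormal basis of $\boldsymbol\omega^\perp$. Then $\mathbf R/\boldsymbol\omega=\mathbf B(\mathbf B^\top\mathbf R^{-1}\mathbf B)^{-1}\mathbf B^\top$. Hence both sides of (4.5) equal $\mathbf B(\mathbf B^\top\mathbf R^{-1}\mathbf B-z\mathbf I)^{-1}\mathbf B^\top$.

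**Step 3. Moving the barrier.** We show that
$$\mathbb E\|\mathbf R_j\|_2\le\frac{C\operatorname{tr}\mathbf R_0}{j+1},\qquad j\ge0. \tag{4.6}$$
Let $\varphi=\operatorname{tr}\mathbf R_0>0$. By (L1) and the Paley–Zygmund inequality, there is $c_0\in(0,1]$ such that
$$\mathbb P\{\boldsymbol\omega^\top\mathbf M\boldsymbol\omega\ge\tfrac12\operatorname{tr}\mathbf M\}\ge c_0\qquad\text{for all PSD }\mathbf M .$$
Put $\eta=c_0/(8\varphi)$. Starting from $z_0=0$, we construct numbers $z_j$, determined by the first $j$ columns, such that $z_j\|\mathbf R_j\|_2<1$ and $\operatorname{tr}\mathbf R_j^{[z_j]}\le\varphi$. These two conditions imply
$$\|\mathbf R_j\|_2\le\frac1{z_j+1/\varphi}.$$

Given $z_j$, set $\mathbf T=\mathbf R_j^{[z_j]}$ and $\mathbf N=\mathbf R_j^{[z_j+\eta]}=\mathbf T(\mathbf I-\eta\mathbf T)^{-1}$. Then $\mathbf T\preceq\mathbf N\preceq2\mathbf T$, and
$$\operatorname{tr}\mathbf N-\operatorname{tr}\mathbf T=\eta\operatorname{tr}(\mathbf{TN})\le\eta\operatorname{tr}\mathbf N^2 .$$
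Call the next column $\boldsymbol\omega$ *successful* if
$$\boldsymbol\omega^\top\mathbf N^2\boldsymbol\omega\ge\tfrac12\operatorname{tr}\mathbf N^2\qquad\text{and}\qquad\boldsymbol\omega^\top\mathbf N\boldsymbol\omega\le4\varphi/c_0 .$$
By the choice of $c_0$ and Markov's inequality, the conditional probability of success is at least $c_0/2$.

On success, $\operatorname{tr}(\mathbf N/\boldsymbol\omega)\le\operatorname{tr}\mathbf N-\eta\operatorname{tr}\mathbf N^2\le\varphi$, and we set $z_{j+1}=z_j+\eta$. Otherwise we set $z_{j+1}=z_j$ and use $\operatorname{tr}(\mathbf T/\boldsymbol\omega)\le\varphi$. By (4.5), both conditions are preserved.

Thus $z_j/\eta$ stochastically dominates a binomial variable $Z$ with parameters $j$ and $c_0/2$. Since $\mathbb E(1+Z)^{-1}\le2/(c_0(j+1))$, we obtain (4.6).

**Step 4. Upper bound.** Restart after $\ell-m+2$ columns and apply (4.6) to the remaining $m-2$. By (3.3),
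$$\mathbb E\,\mathcal S_\ell\le\frac{C\,\mathbb E\,\mathcal E_{\ell-m+2}}{m-1}\le\frac{C\nu_{\ell-m}}m. \qquad ∎$$

### 4.5. Corollaries

*Proof of Corollary 3.8.* For $2\le m\le p$, Lemma 2.1 gives
$$\nu_{\ell-m}\le\Big(1+\frac k{p-m+1}\Big)\tau_k .$$
If $\ell\ge4k+4$, the first Frobenius bound follows from (4.4). Otherwise $p-1\le5k$, and it follows from (3.3). The second Frobenius bound follows from (3.2) with $m=\lceil p^{3/4}\rceil$. The spectral bound follows from (3.4) with $m=\max\{2,\lfloor p/2\rfloor\}$.

Now let $\ell=k+1$ and $\mathbf A=\operatorname{diag}(M\mathbf I_k,\mathbf I_{n-k})$ with $M\ge1$, so that $\tau_k=n-k$. Let $\mathbf X$ consist of the first $k$ rows of $\mathbf\Omega$, and $\mathbf Y$ of the others. Let $s$ be the smallest singular value of $\mathbf Y$, which has at least $\ell$ rows. Keeping only the first $k$ columns of the residual,
$$\mathcal E_\ell\ge\min_{\mathbf W}\big\{M^2\|\mathbf I-\mathbf{XW}\|_F^2+s^2\|\mathbf W\|_F^2\big\}=\sum_{i=1}^k\frac{M^2s^2}{M^2\sigma_i(\mathbf X)^2+s^2}.$$
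As $M\to\infty$, the right side increases almost surely to $s^2\|\mathbf X^\dagger\|_F^2$.

The origin is interior to the support of a centered log-concave density. Hence the joint density of $(\mathbf X,\mathbf Y)$ is bounded below on a product neighborhood of zero. Also, $\|\mathbf X^\dagger\|_F^2$ is at least the inverse squared distance from the first row of $\mathbf X$ to the span of the other rows. That span has codimension two, and $\|\mathbf x\|_2^{-2}$ is not integrable near the origin of $\mathbb R^2$. Therefore $\mathbb E[s^2\|\mathbf X^\dagger\|_F^2]=\infty$, and monotone convergence completes the proof. ∎

*Proof of Corollary 3.9.* Theorem 3.7 gives $\mathbb E\,\mathcal E^{\rm G}_{\ell+2}\le C\nu_\ell$ and $\mathbb E\,\mathcal E^{\rm G}_{\ell+2m}\le(1+Cm^{-1/3})\nu_{\ell+m}$. Combine these with Theorem 3.3 or 3.5. For log-concave columns, the same argument applies with the roles exchanged. ∎

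## 5. Examples

In the first two examples the singular vectors are arbitrary.

### 5.1. Geometric decay

Let $\sigma_i^2=\theta^i$ for $1\le i\le n$, where $0<\theta<1$. The Gaussian binomial theorem gives
$$e_r=\theta^{r(r+1)/2}\prod_{i=1}^r\frac{1-\theta^{n-i+1}}{1-\theta^i}.$$
Hence, for $\ell<n$,
$$\nu_\ell=\frac{(\ell+1)(1-\theta)}{1-\theta^{\ell+1}}\,\tau_\ell .$$
By Theorem 3.3, Rademacher entries satisfy $\mathbb E\,\mathcal E_\ell\ge\frac13(1-\theta)(\ell+1)\tau_\ell$. More generally, every distribution in Definitions 3.2 and 3.4 loses a factor proportional to $\ell$ against the truncated SVD. The stable rank here is below $1/(1-\theta)$, so the results of [6] do not apply for large $\ell$.

We also have $\nu_{\ell+m}\le(m+1)\theta^m\nu_\ell$. For log-concave columns and $2\le\ell<n$, (3.4) then shows that $\mathbb E\,\mathcal S_\ell$ is of order $\ell\sigma_{\ell+1}^2$, with constants depending only on $\theta$.

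### 5.2. A large gap

Let $\mathbf A$ have $k$ singular values equal to $M$ and $N$ singular values equal to one. For $0\le p<N$,
$$\lim_{M\to\infty}\nu_{k+p}=\Big(1+\frac k{p+1}\Big)(N-p).$$
Let $M\to\infty$ first, and then let $p\to\infty$ with $N/p\to\infty$ and $\kappa$ fixed. Theorems 3.3 and 3.5 with $m=\lceil\sqrt p\,\rceil$ give
$$\mathbb E\,\mathcal E_{k+p}\ge(1-o(1))(1+k/p)\,\tau_k .$$
So the leading constant in Corollary 3.8 cannot be lowered for any distribution in these classes or any choice of singular vectors.

### 5.3. The fourth moment cannot be ignored

Let $k\ge3$ and $\ell=k$. Take independent sparse Rademacher entries, equal to $\pm\sqrt k$ with probability $1/(2k)$ each and zero otherwise. Then $\mu=k$, and Theorem 3.3 gives $\mathbb E[\nu_k/\mathcal E_k]\le k$.

Let $n=kN+1$, and divide the first $kN$ coordinates into $k$ blocks of size $N$. Let $\mathbf w_i$ be the normalized indicator vector of block $i$. With $\mathbf e_i$ denoting coordinate vectors, set
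$$\mathbf A=M\sum_{i=1}^k\mathbf e_i\mathbf w_i^\top+\mathbf e_{k+1}\mathbf e_n^\top,\qquad\text{so that}\qquad\nu_k=\frac{k+1}{1+k/M^2}.$$

The last row of $\mathbf\Omega$ vanishes with probability $(1-1/k)^k\ge8/27$. By the central limit theorem, the $k\times k$ matrix $[\mathbf w_1,\dots,\mathbf w_k]^\top\mathbf\Omega$ is nonsingular with probability tending to one as $N\to\infty$. When both events occur, the algorithm returns the truncated SVD and $\mathcal E_k=1$.

For large $M$ and $N$ we therefore have $\mathbb E[\nu_k/\mathcal E_k]\ge(k+1)/4$. Thus the factor $1+\kappa$ in the first inequality of Theorem 3.3, with $m=0$, is sharp to within a factor of four. In particular, independence, isotropy and boundedness alone do not give that inequality with an absolute constant.

## 6. Conclusions

For independent entries with bounded fourth moments and for thin-shell columns, the volume sampling error $\nu_\ell$ limits the accuracy of the randomized SVD on every input. Log-concave columns attain this limit up to a constant factor and two columns, and up to a factor $1+o(1)$ when the shift in the number of columns grows. Three questions remain open.

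1. Does $\mathbb E\,\mathcal E_\ell\ge c_K\nu_\ell$ hold for independent isotropic columns with sub-Gaussian norm $K$, without a thin-shell assumption?
2. What are the best powers of $m$ in (3.2)?
3. Is there a matrix-by-matrix lower bound of this kind for subspace iteration with $q\ge1$ steps?

## References

1. R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23, 2010.
2. D. Akhtiamov, R. Ghane and B. Hassibi. A precise performance analysis of the randomized singular value decomposition. arXiv:2510.06490, 2025.
3. J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
4. C. Camaño, E. N. Epperly, R. A. Meyer and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
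5. Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78, 2025.
6. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.
7. A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.
8. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2, 2006.
9. E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
10. M. Fernandez, G. V. Livshyts and S. Mui. On the smallest singular value of log-concave random matrices. arXiv preprint, 2025.
11. V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
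12. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 2011.
13. B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.
14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
15. A. K. Saibaba and A. Międlar. Randomized low-rank approximations beyond Gaussian random matrices. arXiv:2308.05814, 2023.
16. N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.
17. R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: sharp performance bounds. *Algorithmica* 72, 2015.
18. Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805, 2026.
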